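# A Short Proof of Posterior Consistency in Tang's Dirichlet Mixture Models for Markov Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tang (2003) estimated the transition density of a real-valued Markov process with a Dirichlet mixture of normal autoregressions. His main theorem concerns the logistic link, with the parameters confined to a compact box on which the slope and the scale do not vanish. It states that the posterior is consistent in the sup-$L_1$ distance at every mixture in the Kullback–Leibler support of the prior, and that this support contains every mixture whose mixing distribution is in the weak support. We prove the theorem by comparing the posterior masses of two small balls of mixing distributions, following Wald's envelope method. The proof needs no tests, explicit nets, martingales or Schwartz-type theorem. We also give short proofs of Tang's two results for a bounded continuous link with scale bounded below: Kullback–Leibler support under weak-support and second-moment conditions, and weak consistency of the invariant distribution under Kullback–Leibler support. All three proofs allow an arbitrary prior on the mixing distribution.

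KEY WORDS: Dirichlet mixture, Markov process, posterior consistency, posterior odds, sup-$L_1$ distance, Wald's method.

# 1 Introduction

## 1.1 Overview

The next observation of a Markov process is predicted from the transition density at the current state. It is therefore desirable that a posterior distribution should learn this density uniformly over the states. Tang (2003, Theorem 4.6.1) proved that it does for mixtures of logistic autoregressions with compactly supported parameters and nonvanishing slope, when the truth is a mixture in the Kullback–Leibler (K-L) support of the prior. His proof builds finite nets of transition densities, constructs exponentially consistent tests against each cell, and applies a Markov version of Schwartz's theorem.

These constructions can be avoided by working with the mixing distributions, which form a compact space. If $P$ gives the wrong transition density, some $P'$ in the support of the prior has a larger expected log-likelihood. By dominated convergence, a whole ball around $P'$ beats a whole ball around $P$. The law of large numbers, applied to a single function, then drives the posterior mass of the ball around $P$ to zero. Finitely many such balls cover the alternative.

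The results correspond to those of Tang (2003) as follows. The assumptions of the two models are listed in Section 1.2.

| Here | Tang (2003) | Tools no longer needed |
|---|---|---|
| Theorem 3.2.1, K-L support | Theorems 4.4.1 and 4.6.1(i) | Truncation, cutoff functions, Arzelà–Ascoli |
| Theorem 3.3.1, weak consistency in Model One | Theorem 4.5.1 | Poisson equation, Azuma's inequality, Hellinger affinities |
| Theorem 3.4.1, sup-$L_1$ consistency in Model Two | Theorem 4.6.1 | The ten auxiliary results of his Section 4.6 and all of his Section 4.3 |

No result of the thesis is used in the proofs.

## 1.2 The Bayesian Mixture Model

Let $\Xi$ be a Borel subset of a Euclidean space. Let $F:\mathbb R\times\Xi\to\mathbb R$ be continuous, with $a(\xi)=\sup_x|F(x,\xi)|$ finite for each $\xi$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. For $\theta=(v,\xi,\sigma)\in\mathbb R\times\Xi\times(0,\infty)$ and a probability measure $P$ on this space, put
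$$
\psi_\theta(y|x)=\phi_\sigma\big(y-v-F(x,\xi)\big),\qquad f_P(y|x)=\int\psi_\theta(y|x)\,dP(\theta).
$$
The prior restricts $\theta$ to a set $\Theta$ of one of two kinds.

**Model One.** $F$ is bounded and $\Theta=\mathbb R\times\Xi\times[\underline\sigma,\infty)$, where $\underline\sigma>0$.

**Model Two.** $\xi=(\beta,\gamma,u)\in\mathbb R^3$ and
$$
F(x,\xi)=\frac{\beta}{1+e^{-\gamma(x-u)}}.
$$
The set $\Theta$ is a compact box on which $\gamma\ne0$ and $0<\underline\sigma\le\sigma\le\overline\sigma$.

In both models, $a$ denotes a bound for $a(\xi)$ on $\Theta$. Let $M(\Theta)$ be the space of probability measures on $\Theta$, with a metric for weak convergence. The prior $\Pi$ is any Borel probability measure on $M(\Theta)$. Tang takes a Dirichlet process $D_{\alpha G_0}$. His variants with a static scale, Models Three and Four, are also covered, since a static scale means that $P$ has the form $\widetilde P\otimes\delta_\sigma$.

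The observations $X_0,X_1,\ldots$ form a Markov chain with transition density $f_0=f_{P_0}$. Unless stated otherwise, $P_0$ is any probability measure on $\mathbb R\times\Xi\times(0,\infty)$ and need not be carried by $\Theta$. The law of $X_0$ is arbitrary and does not depend on the parameter. The posterior is
$$
\Pi_n(A)=\frac{\int_A L_n\,d\Pi}{\int L_n\,d\Pi},\qquad L_n(P)=\prod_{i=1}^n f_P(X_i|X_{i-1}).
$$
"Almost surely" (a.s.) refers to the true law of the chain.

## 1.3 Outline

Section 2 discusses earlier work. Section 3 contains the theorems and their proofs. The proof of the main theorem, in Section 3.4, does not depend on Section 3.3. The Appendix states the textbook results that are used.

# 2 Literature Review

This section describes the existing approaches and identifies the sources of the ideas used below.

Schwartz (1965) derived posterior consistency from K-L support and uniformly consistent tests. Ghosal, Ghosh and Ramamoorthi (1999) applied this approach to Dirichlet mixtures of normals with independent data, and Tang (2003) carried it over to transition densities. The observation that sup-$L_1$ compactness drives the strong theorem, and that compactness can fail when $\gamma$ approaches zero, is Tang's.

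Ghosal and Tang (2006) and Tang and Ghosal (2007) developed the Markov theory further, bringing in the martingale method of Walker (2004). For these two papers we rely on the account of van der Meulen and van Zanten (2013), rather than on a line-by-line comparison. The martingale method avoids tests, but it still divides the alternative into uniformly separated pieces and bounds the numerator and denominator of the posterior separately. Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019) study other neighborhoods and other mixture priors for Markov models.

An older approach begins with Wald (1949), who bounded the likelihood by its supremum over small balls. Kiefer and Wolfowitz (1956) applied this to spaces of mixing distributions, and Berk (1966) used such envelope conditions for posteriors with independent data. Several general theorems in this spirit cover dependent data, but they take the control of the likelihood as a hypothesis. Shalizi (2009) assumes uniform convergence of normalized log-likelihoods on sieves. Douc, Olsson and Roueff (2016) assume that approximate maximum likelihood estimators converge to the true parameter.

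The envelope argument in Section 3.4 is that of Wald and Berk. The contribution here is to show that, once the state space is compactified, it proves Tang's full theorem directly, with no need for $P_0$ to be identifiable. Section 3.3 combines Doeblin's contraction, a Chernoff-type exponential weight and Schwartz's lower bound for the marginal likelihood. Each is derived where it is used.

# 3 Posterior Consistency for Transition Densities

This section first records the elementary facts shared by the proofs. It then treats K-L support, weak consistency and strong consistency.

## 3.1 Topologies and Basic Bounds

Every mixture satisfies
$$
f_P(y|x)\ \ge\ q_P(y):=\int\phi_\sigma\big(|y-v|+a(\xi)\big)\,dP(\theta)>0. \tag{3.1.1}
$$
By Theorem A.1 it has a unique invariant law $\pi_P$, whose density is at least $q_P$. Put $\pi_0=\pi_{P_0}$ and
$$
\mu(dx,dy)=\pi_0(dx)\,f_0(y|x)\,dy.
$$
The chain of pairs $(X_{i-1},X_i)$ has invariant law $\mu$, and its two-step kernel dominates $q_{P_0}(x)f_0(y|x)\,dx\,dy$. Theorem A.1 therefore gives
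$$
\frac1n\sum_{i=1}^n h(X_{i-1},X_i)\to\int h\,d\mu\quad\text{a.s., for each } h\in L_1(\mu). \tag{3.1.2}
$$
If $P_0$ charges arbitrarily small scales, $f_0(\cdot|x)$ may be infinite on a Lebesgue-null set. This affects neither the integrals nor, almost surely, the likelihoods below.

**Definition 3.1.1.** The *sup-$L_1$ distance* and the *K-L divergence* are
$$
d(f,f')=\sup_{x\in\mathbb R}\|f(\cdot|x)-f'(\cdot|x)\|_1,\qquad K(P)=\int\log\frac{f_0}{f_P}\,d\mu .
$$
We say that $f_0$ is in the *K-L support* of $\Pi$ if $\Pi\{K<\delta\}>0$ for every $\delta>0$. *Weak consistency* means that the posterior probability that $\pi_P$ lies in any given weak neighborhood of $\pi_0$ tends to one a.s.

The quantity $K(P)$ is the $\pi_0$-average of ordinary K-L divergences. Hence $K(P)\in[0,\infty]$, and $K(P)=0$ only if $\|f_P(\cdot|x)-f_0(\cdot|x)\|_1=0$ for Lebesgue-almost every $x$. The negative part of $\log(f_0/f_P)$ is at most $f_P/f_0$, so $\log(f_0/f_P)\in L_1(\mu)$ whenever $K(P)<\infty$.

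For $\theta\in\Theta$ the kernel $\psi$ is bounded and continuous. Thus, on $M(\Theta)$, the value $f_P(y|x)$ is continuous in $P$ for fixed $(x,y)$, and continuous in $(x,y)$ for fixed $P$.

Finally, suppose that $P\in M(\Theta)$ gives mass at least $1/2$ to $B_b=\{\theta\in\Theta:|v|<b,\ \sigma<b\}$. Then
$$
\frac{1}{2b\sqrt{2\pi}}\exp\Big[-\frac{(|y|+b+a)^2}{2\underline\sigma^2}\Big]\le f_P(y|x)\le\frac1{\underline\sigma\sqrt{2\pi}},
$$
and so
$$
|\log f_P(y|x)|\le C(1+y^2), \tag{3.1.3}
$$
where $C$ depends only on $a$, $b$ and $\underline\sigma$. In Model Two, $B_b=\Theta$ for large $b$, so one constant $C$ serves for all $P\in M(\Theta)$.

## 3.2 Kullback–Leibler Support

**Theorem 3.2.1.** *In Model One or Two, suppose that $P_0\in M(\Theta)$ is in the weak support of $\Pi$ and that $\int(v^2+\sigma^2)\,dP_0<\infty$. Then $f_0$ is in the K-L support of $\Pi$.*

*Proof.* The moment condition gives
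$$
\int y^2\,d\mu\le\int\big[(|v|+a)^2+\sigma^2\big]\,dP_0<\infty.
$$
Choose $b$ with $P_0(B_b)>1/2$, and let $P_k\to P_0$. Since $B_b$ is open in $\Theta$, we have $P_k(B_b)>1/2$ for large $k$. For these $k$, (3.1.3) bounds $|\log(f_0/f_{P_k})|$ by $2C(1+y^2)$. Also $\log(f_0/f_{P_k})\to0$ pointwise, so $K(P_k)\to0$ by dominated convergence.

Each set $\{K<\delta\}$ therefore contains a neighborhood of $P_0$ and has positive prior mass. ∎

## 3.3 Weak Consistency

In Model One the space $M(\Theta)$ is not compact. The proof uses instead the fact that all its chains forget their starting point at a common rate.

**Theorem 3.3.1.** *In Model One, suppose that $f_0=f_{P_0}$ is in the K-L support of $\Pi$. Then, for every bounded measurable $g$ and every $\delta>0$,*
$$
\Pi_n\{P:|\pi_P(g)-\pi_0(g)|\ge\delta\}\to0\quad a.s.
$$
*In particular, the posterior is weakly consistent.*

*Proof.* By centering, rescaling and considering both $g$ and $-g$, it suffices to treat
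$$
A=\{P:\pi_P(g)\le-3\varepsilon\},\qquad\text{where } |g|\le1,\quad \pi_0(g)=0,\quad 0<\varepsilon<1.
$$

Let $T_P$ be the transition operator of $f_P$, and let $\Phi$ be the standard normal distribution function. For $P\in M(\Theta)$, the function $q_P$ in (3.1.1) has integral at least $c=2\Phi(-a/\underline\sigma)>0$. Writing $f_P=q_P+(f_P-q_P)$ shows that $T_P$ multiplies the oscillation $\sup-\inf$ of a bounded function by at most $1-c$. Since $\pi_P(g)$ is an average of $T_P^mg$,
$$
\sup_x|T_P^mg(x)-\pi_P(g)|\le2(1-c)^m.
$$
This also shows that $\pi_P(g)$ is measurable in $P$. Fix $m$ with $2(1-c)^m\le\varepsilon$. For $P\in A$ we then have $T_P^mg\le-2\varepsilon$ everywhere. The inequality $e^t\le1+t+t^2$, valid for $|t|\le1$, gives
$$
T_P^m e^{\varepsilon g}\le1-\varepsilon^2. \tag{3.3.1}
$$

Put
$$
R_n(P)=\frac{L_n(P)}{L_n(P_0)},\qquad N_n=\int_AR_n\,d\Pi,\qquad W_n=\exp\Big[\varepsilon\sum_{k=1}^{\lfloor n/m\rfloor}g(X_{km})\Big].
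$$
By Fubini's theorem and successive conditioning with (3.3.1),
$$
\mathrm E_{P_0}(W_nN_n)=\int_A\mathrm E_P(W_n)\,d\Pi(P)\le e^{-\varepsilon^2\lfloor n/m\rfloor}.
$$
With $\lambda=\varepsilon^2/(2m)$, the sum $\sum_n e^{\lambda n}W_nN_n$ has finite expectation and is therefore finite a.s. Theorem A.1, applied to the chain $(X_{km})_k$, gives $\log W_n=o(n)$ a.s. Hence $N_n\le e^{-\lambda n+o(n)}$ a.s.

For each $P$ with $K(P)<\lambda/2$, (3.1.2) gives $e^{\lambda n/2}R_n(P)\to\infty$ a.s. By Fubini's theorem, almost surely this holds for $\Pi$-almost every such $P$. These $P$ have positive prior mass, so Fatou's lemma yields $e^{\lambda n/2}\int R_n\,d\Pi\to\infty$ a.s. Thus $\Pi_n(A)=N_n/\int R_n\,d\Pi\to0$ a.s.

A basic weak neighborhood involves finitely many functions $g$, which gives the last assertion. ∎

## 3.4 Strong Consistency in the sup-$L_1$ Distance

The following is the main theorem.

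**Theorem 3.4.1.** *Consider Model Two, with true transition density $f_0=f_{P_0}$.*

*(i) If $P_0$ is in the weak support of $\Pi$, then $f_0$ is in the K-L support of $\Pi$.*

*(ii) If $f_0$ is in the K-L support of $\Pi$, then for every $\varepsilon>0$ there is $\kappa>0$ such that, almost surely,*
$$
\Pi_n\{P:d(f_P,f_0)\ge\varepsilon\}\le e^{-\kappa n}\quad\text{for all large } n.
$$

*Proof.* Part (i) is Theorem 3.2.1, whose moment condition holds because $\Theta$ is compact. For (ii), let $A=\{P\in M(\Theta):d(f_P,f_0)\ge\varepsilon\}$.

**Step 1: $A$ is compact.** On $\Theta$ the slope $\gamma$ has constant sign and is bounded away from zero. So, for fixed $y$, the function $(x,\theta)\mapsto\psi_\theta(y|x)$ extends continuously to the compact space $[-\infty,\infty]\times\Theta$. At $x=\pm\infty$ it is still a normal density in $y$. If $P_k\to P$ in $M(\Theta)$ and $x_k\to x$ in $[-\infty,\infty]$, then
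$$
|f_{P_k}(y|x_k)-f_P(y|x)|\le\sup_{\theta\in\Theta}|\psi_\theta(y|x_k)-\psi_\theta(y|x)|+\Big|\int\psi_\theta(y|x)\,d(P_k-P)\Big|\to0 .
$$
By Scheffé's lemma, $(P,x)\mapsto f_P(\cdot|x)\in L_1(\mathbb R)$ is continuous. Its domain $M(\Theta)\times[-\infty,\infty]$ is compact, so it is uniformly continuous. Hence $P\mapsto f_P$ is continuous for $d$, and $A$ is a closed subset of the compact space $M(\Theta)$.

**Step 2: each $P\in A$ has a better competitor.** For any mixing distribution $Q$, including $P_0$, bounded convergence gives
$$
\|f_Q(\cdot|x')-f_Q(\cdot|x)\|_1\le\int\|\psi_\theta(\cdot|x')-\psi_\theta(\cdot|x)\|_1\,dQ\to0\quad\text{as }x'\to x\in\mathbb R.
$$
Fix $P\in A$. The function $x\mapsto\|f_P(\cdot|x)-f_0(\cdot|x)\|_1$ is continuous and not identically zero, so it is positive on an interval. Thus $K(P)>0$. By the K-L support assumption, there is $P'$ in the weak support of $\Pi$ with
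$$
K(P')<K(P).
$$
In particular, $K(P')$ is finite.

**Step 3: the bound (3.1.3) is $\mu$-integrable.** This is immediate if $P_0\in M(\Theta)$. In general, apply $\log z\le z$ to $z=e^{ty^2}f_{P'}/f_0$, with $t=1/(4\overline\sigma^2)$, and integrate:
$$
t\int y^2\,d\mu\le K(P')+\sup_x\int e^{ty^2}f_{P'}(y|x)\,dy<\infty .
$$
The supremum is finite because $f_{P'}$ mixes normal densities with bounded means and variances at most $\overline\sigma^2$.

**Step 4: compare two balls.** Let $U$ and $U'$ be the open balls of radius $r$ about $P$ and $P'$ in $M(\Theta)$, and define
$$
h_r(x,y)=\sup_{Q\in U,\ Q'\in U'}\log\frac{f_Q(y|x)}{f_{Q'}(y|x)} .
$$
This is a supremum of continuous functions, hence measurable. It satisfies $|h_r|\le2C(1+y^2)$ by (3.1.3), and it converges pointwise to $\log(f_P/f_{P'})$ as $r\downarrow0$. By dominated convergence,
$$
\int h_r\,d\mu\to K(P')-K(P)<0.
$$
Fix $r$ with $\int h_r\,d\mu<0$, and put $S_n=\sum_{i=1}^nh_r(X_{i-1},X_i)$. By definition of $h_r$,
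$$
L_n(Q)\le e^{S_n}L_n(Q')\qquad\text{for all }Q\in U,\ Q'\in U'.
$$
Integrate over $U\times U'$ with respect to $\Pi\otimes\Pi$, and divide by $\int L_n\,d\Pi$. This gives
$$
\Pi(U')\,\Pi_n(U)\le e^{S_n}\,\Pi(U)\,\Pi_n(U')\le e^{S_n}.
$$
Here $\Pi(U')>0$ because $P'$ is in the support of $\Pi$, and $S_n/n\to\int h_r\,d\mu<0$ a.s. by (3.1.2). Hence $\Pi_n(U)\to0$ a.s., at least at a nonrandom exponential rate.

Every $P\in A$ has such a ball $U$, and by Step 1 finitely many of them cover $A$. Adding their posterior masses proves (ii). ∎

# Appendix

## A A Result on Markov Chains

**Theorem A.1** (Meyn and Tweedie (1993), Theorems 16.0.2 and 17.1.7). *Let $(Z_i)$ be a Markov chain on a Euclidean space with kernel $T$. Suppose that $T^m(z,\cdot)\ge\nu$ for all $z$, for some $m\ge1$ and some nonzero measure $\nu$. Then $T$ has a unique invariant probability measure $\pi$. For every real-valued $\pi$-integrable $h$ and every initial law, $n^{-1}\sum_{i=1}^nh(Z_i)\to\pi(h)$ a.s.*

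## B Other Standard Results

**Weak convergence** (Billingsley, 1968). For a separable metric space $\Theta$, the space $M(\Theta)$ is separable and metrizable. In particular, the support of a prior on $M(\Theta)$ has prior mass one. If $\Theta$ is compact, so is $M(\Theta)$. If $P_k\to P$ and $B$ is open, then $\liminf_kP_k(B)\ge P(B)$.

**Scheffé's lemma.** Probability densities that converge pointwise to a probability density converge to it in $L_1$.

**Support of the Dirichlet process** (Ghosal and van der Vaart, 2017, Chapter 4). The weak support of $D_{\alpha G_0}$ consists of the measures $P$ with $\operatorname{supp}P\subset\operatorname{supp}G_0$. This is needed only to express the weak-support hypothesis in terms of $G_0$.

# List of References

[1] Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. *Sankhyā A* **77**.

[2] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* **37**: 51–58.

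[3] Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

[4] Chae, M. and Walker, S. G. (2019). Bayesian consistency for a nonparametric stationary Markov model. *Bernoulli* **25**: 877–901.

[5] Douc, R., Olsson, J. and Roueff, F. (2016). Posterior consistency for partially observed Markov models. arXiv:1608.06851.

[6] Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Annals of Statistics* **27**: 143–158.

[7] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227–239.

[8] Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

[9] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* **27**: 887–906.

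[10] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

[11] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**: 10–26.

[12] Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics* **3**: 1039–1074.

[13] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

[14] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711–1726.

[15] van der Meulen, F. and van Zanten, H. (2013). Consistent nonparametric Bayesian inference for discretely observed scalar diffusions. *Bernoulli* **19**: 44–63.

[16] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**: 595–601.

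[17] Walker, S. G. (2004). New approaches to Bayesian consistency. *Annals of Statistics* **32**: 2028–2043.
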